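# The Condition Number in Robust Sparse Covariance Estimation: Minimax Rates under Heavy Tails and Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust and well-conditioned sparse (RWS) estimator of Wang and Ma (2025) fits a sparse covariance matrix to a robust pilot under a bound $\kappa$ on the condition number. Its known squared Frobenius error bound, $(s+p)\log p/n$, does not involve $\kappa$ and requires a pilot with sub-Gaussian entrywise accuracy. We show that the constraint improves the statistical rate. We determine the minimax error, up to absolute constants, jointly in the sample size, dimension, sparsity, bound $\kappa\ge2$, number $q>2$ of coordinatewise moments, contamination level $\epsilon$ and confidence level. With a clipped pilot, RWS attains this squared error whenever it is at most $p$. With an added trace constraint it attains it in all cases. For bounded $\kappa$ and $s=dp\ge p$, the squared error per variable on uncontaminated data tends to zero exactly when $d\log(ep/d)/n\to0$, for every $q>2$. Contamination costs at most order $\kappa\epsilon^{1-2/q}$ per variable, whatever the sparsity. No estimator that treats pairs of variables separately has this last property.

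## 1 Introduction

A covariance matrix of dimension $p$ has about $p^2/2$ free parameters, so estimating it from a moderate number $n$ of observations requires structure. Sparsity is a common choice, and thresholding exploits it well for light-tailed data (Bickel and Levina, 2008). Cai and Zhou (2012) found the optimal rates under row sparsity. Rigollet and Tsybakov (2012) studied Gaussian correlation matrices with $s$ nonzero off-diagonal entries, for which the squared Frobenius error is of order $s\log p/n$ in the sparse regime.

A thresholded matrix may be indefinite or badly conditioned. Xue et al. (2012) and Liu et al. (2014) therefore combined a sparsity penalty with eigenvalue constraints, and Won et al. (2013) constrained the condition number in Gaussian likelihood estimation. Wang and Ma (2025) combined the $\ell_1$ penalty, the condition number constraint and a robust pilot. Their main theorem bounds the squared Frobenius error of the resulting RWS estimator by $C(s+p)\log p/n$. Unconstrained soft thresholding obeys the same bound, so the theorem shows no statistical gain from the constraint.

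Heavy tails and outliers slow the known rates. With $q\in(2,4)$ moments per coordinate, Avella-Medina et al. (2018) obtained the entrywise accuracy $(\log p/n)^{1-2/q}$. This leads to a squared Frobenius error of order $(s+p)(\log p/n)^{2-4/q}$. Entrywise bounds under cellwise contamination were proved by Loh and Tan (2018). Stronger results are known under stronger distributional assumptions. These include tail or moment bounds in every direction (Srivastava and Vershynin, 2013; Mendelson and Zhivotovskiy, 2020; Abdalla and Zhivotovskiy, 2026), and Gaussian or elliptical laws (Chen et al., 2018; Ding and Zheng, 2024; Ozminkowski et al., 2026).

We assume only coordinatewise moments and find the exact role of the condition number. To illustrate, let $2<q\le4$, $s=dp$ with $d\ge1$, and $L=\log(ep/d)$. Suppose that $dL\le n$ and fix the confidence level. Theorem 2.1 then shows that the minimax value of $p^{-1}\|\hat\Sigma-\Sigma^*\|_F^2$ is of order
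$$
\min\Big\{d\Big(\frac Ln\Big)^{2-4/q},\ \kappa\Big(\frac{dL}{\kappa n}\Big)^{q/2-1}\Big\}
+\min\big\{d\epsilon^{2-4/q},\ \kappa\epsilon^{1-2/q}\big\}. \tag{1.1}
$$
The first term in each minimum is what entrywise arguments give, with a sharper logarithm. The second terms are, to our knowledge, new, and they can be smaller by polynomial factors. They are attained by the RWS program itself.

We use the following notation. For a symmetric matrix $A$, $\gamma_{\max}(A)$ and $\gamma_{\min}(A)$ are its extreme eigenvalues, $\|A\|_F$ and $\|A\|_2$ are its Frobenius and spectral norms, and $\|A\|_{1,\mathrm{off}}=\sum_{i\ne j}|a_{ij}|$. We write $|A|_\ell$ for the entrywise $\ell$-norm, $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$, $|v|$ for the Euclidean norm, and $J_k$ for the $k\times k$ matrix of ones. The set
$$
\mathcal C_\kappa=\{A\succeq0:\gamma_{\max}(A)\le\kappa\gamma_{\min}(A)\}
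$$
is a closed convex cone. Its nonzero elements are the positive definite matrices with condition number at most $\kappa$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 RWS estimation with a clipped pilot

Throughout, $p\ge2$, $s\in[2,p^2]$, $\kappa\ge2$, $q>2$, $\epsilon\in[0,1]$ and $e^{-n}\le\delta\le1/8$. We put
$$
r=\min\{q,4\},\qquad L=\log(ep^2/s),\qquad t=\log(1/\delta).
$$

### 2.1 Related works and motivation

Given a symmetric pilot $\tilde\Sigma$, the RWS estimator is
$$
\hat\Sigma=\operatorname*{argmin}_{\Sigma\in\mathcal C_\kappa}\ \tfrac12\|\Sigma-\tilde\Sigma\|_F^2+\lambda\|\Sigma\|_{1,\mathrm{off}}. \tag{2.1}
$$
Wang and Ma (2025), like Xue et al. (2012), analyze their program on the event that every entry of $\tilde\Sigma-\Sigma^*$ is at most $\lambda$ in absolute value. A bias of size $b$ in each entry then costs $sb^2$.

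The bias caused by clipping large values has more structure than this. Suppose that a centered vector $Z$ with covariance $\Sigma^*$ is replaced by $Z-V$, where $\mathrm EV_j^2\le b$. The bias is
$$
\mathrm EVV^\top-\mathrm EZV^\top-\mathrm EVZ^\top .
$$
If $\|\Sigma^*\|_2\le\kappa$, each cross term has squared Frobenius norm at most $\kappa pb$. The first term can be much larger in Frobenius norm, but it is positive semidefinite with trace at most $pb$. Its inner product with any matrix of spectral norm $\kappa$ is therefore at most $\kappa pb$, and the constraint in (2.1) controls the spectral norm of the estimation error. This motivates measuring the cost of a bias $b$ by
$$
\phi(b)=\min\{sb^2,\ \kappa pb\}.
$$
A lower cost of bias also permits heavier clipping, which reduces the variance. Agarwal et al. (2012) used a constraint in a related way in matrix decomposition, where an entrywise bound on one component controls its inner product with the other.

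### 2.2 The proposed method

**Condition 1.** The vector $X\in\mathbb R^p$ has covariance $\Sigma^*$, and $\mathrm E|X_j-\mathrm EX_j|^q\le1$ for all $j$. The pairs $(X^{(k)},X'^{(k)})$, $k\le n$, are independent copies of a pair $(X,X')$ with $\Pr(X'_j\ne X_j)\le\epsilon$ for all $j$. An adversary who sees all these variables replaces at most $\epsilon n$ of the vectors $X'^{(k)}$ arbitrarily. We observe the resulting vectors $x_1,\dots,x_n$.

The mean is unknown, and any other known moment bound is handled by rescaling. The model includes Huber contamination, adversarial corruption of rows, and the cellwise model of Alqallaf et al. (2009), in which nearly every row may be affected.

**Condition 2.** The matrix $\Sigma^*$ lies in $\mathcal C_\kappa$ and has at most $s$ nonzero off-diagonal entries.

Counting nonzero entries is the notion of sparsity used in the proof of Wang and Ma (2025). Their stated condition bounds the row $\ell_1$ norms instead, and we treat that class in Section 2.4.

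Our pilot uses coordinatewise clipping, as in Fan et al. (2021); see also Ke et al. (2019). The new feature is that the clipping level depends on $\kappa p/s$. Let $\psi_u(z)=\operatorname{sign}(z)\min\{|z|,u\}$, applied coordinatewise to vectors. Let $m=\lfloor n/2\rfloor$ and $z_k=(x_{2k}-x_{2k-1})/2$ for $k\le m$. Set
$$
\tau_0=\max\Big\{\epsilon,\frac tn\Big\}^{-1/q},\quad
\tau_1=\max\Big\{1,\min\Big\{\Big(\frac nL\Big)^{1/r},\Big(\frac{\kappa pn}{sL}\Big)^{1/2}\Big\}\Big\},\quad
\tau=\min\{\tau_0,\tau_1\},
$$
and define $\tilde\Sigma$ by
$$
\tilde\sigma_{jj}=\frac2m\sum_{k=1}^m\psi_{\tau_0}(z_{kj})^2,\qquad
\tilde\sigma_{ij}=\frac2m\sum_{k=1}^m\psi_\tau(z_{ki})\psi_\tau(z_{kj})\quad(i\ne j). \tag{2.2}
$$
Besides $\hat\Sigma$ we consider the *capped* estimator $\hat\Sigma^{\rm c}$, which solves (2.1) with the extra constraint $\operatorname{Tr}\Sigma\le p$.

The rate is $\Psi=\Psi_1+\Psi_2+\Psi_3+\Psi_4$, where
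$$
\begin{aligned}
\Psi_1&=\min\Big\{s\Big(1\wedge\frac Ln\Big)^{2-4/r},\ \kappa p\Big(1\wedge\frac{sL}{\kappa pn}\Big)^{r/2-1}\Big\},\\
\Psi_2&=\min\{s\epsilon^{2-4/q},\ \kappa p\epsilon^{1-2/q}\},\\
\Psi_3&=\frac tn\max_{1\le h\le(n/t)^{1/q}}g(h),\qquad g(h)=\min\{sh^{4-q},\ \kappa ph^2\},\\
\Psi_4&=p\,\{\epsilon^{2-4/q}+(t/n)^{2-4/r}\}.
\end{aligned}
$$
These are the costs of sampling, contamination, high confidence and the diagonal, respectively. For $q\le4$ the third term is simply $\phi((t/n)^{1-2/q})$. In all cases $\Psi_3\le t\Psi_1$ (Lemma B.1), so it can be dropped when $\delta$ is fixed.

**Theorem 2.1.** *There are absolute constants $C_0,C_1,c_1>0$ with the following properties.*

*(a) Use the pilot (2.2) and $\lambda=C_0\sqrt{\Psi/s}$. Under Conditions 1 and 2, with probability at least $1-\delta$,*
$$
\|\hat\Sigma-\Sigma^*\|_F^2\le C_1\Psi\Big(1+\frac\Psi p\Big)
\qquad\text{and}\qquad
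\|\hat\Sigma^{\rm c}-\Sigma^*\|_F^2\le C_1\Psi .
$$

*(b) For every estimator $\check\Sigma$ there is a model satisfying Conditions 1 and 2 under which*
$$
\Pr\big(\|\check\Sigma-\Sigma^*\|_F^2\ge c_1\Psi\big)>\delta .
$$
*This holds even if only Huber contamination is allowed.*

*Proof.* See Appendix C. ∎

Thus $\hat\Sigma^{\rm c}$ is minimax optimal for all the parameter values we allow. The unmodified program (2.1) is optimal whenever the minimax squared error per variable is bounded.

**Remark 1.** Both estimators are positive definite when $\operatorname{Tr}\tilde\Sigma>0$, since a small multiple of $I$ then has a lower objective value than $0$. The alternating direction algorithm of Wang and Ma (2025) computes $\hat\Sigma$. For $\hat\Sigma^{\rm c}$, the unconstrained minimizer $\Sigma$ in its thresholding step is replaced by $\Sigma-(\operatorname{Tr}\Sigma/p-1)_+I$.

The upper bound rests on a weaker requirement for the pilot than entrywise accuracy.

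**Condition 3.** For some $a,\nu\ge0$ and all symmetric $A$,
$$
\langle A,\tilde\Sigma-\Sigma^*\rangle\le\lambda\|A\|_{1,\mathrm{off}}+a\|A\|_F+\nu\|A\|_2 .
$$

**Proposition 1.** *Let $\Sigma^*\in\mathcal C_\kappa$ with $\operatorname{Tr}\Sigma^*\le p$, and let $\tilde\Sigma$ be any pilot satisfying Condition 3. Let $e_s$ be the sum of the absolute off-diagonal entries of $\Sigma^*$ other than the $\lfloor s\rfloor$ largest. Then*
$$
\|\hat\Sigma^{\rm c}-\Sigma^*\|_F\le a+2\lambda\sqrt s+\sqrt{\kappa\nu+2\lambda e_s}.
$$
*The same bound, with $\kappa\nu/\sqrt p$ added, holds for $\hat\Sigma$. If $\nu=0$, the bound for $\hat\Sigma$ needs no assumption on the trace.*

*Proof.* See Appendix A. ∎

A pilot with entrywise error at most $\lambda$ satisfies Condition 3 with $a=\lambda\sqrt p$ and $\nu=0$. The bound of Wang and Ma (2025) is this special case. The gain comes from allowing $\nu>0$.

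**Proposition 2.** *Assume Condition 1 and $\Sigma^*\in\mathcal C_\kappa$; no sparsity is needed. With probability at least $1-\delta$, the pilot (2.2) satisfies Condition 3 with*
$$
\lambda=C_0\sqrt{\Psi/s},\qquad a=C_0\sqrt\Psi,\qquad \nu=C_0\Psi/\kappa .
$$

*Proof.* See Appendix B. ∎

### 2.3 The limits of pairwise estimators

Call an estimator *pairwise* if, for $i\ne j$, its $(i,j)$ entry depends only on columns $i$ and $j$ of the data. With a nonrandom tuning constant, the adaptive thresholding estimators of Avella-Medina et al. (2018) are pairwise. Such estimators cannot attain the rate $\Psi$ in general.

**Theorem 2.2.** *Let $s\ge2p$ and $\epsilon>0$. For every $n$ and every pairwise estimator $\check\Sigma$, there is a model satisfying Conditions 1 and 2 with $\kappa=2$ under which*
$$
\Pr\big(\|\check\Sigma-\Sigma^*\|_F^2\ge c\min\{s\epsilon^2,p\}\big)\ge1/3 .
$$

*Proof.* See Appendix D. ∎

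**Remark 2.** A lower bound on the eigenvalues does not remove this obstacle. Apply the estimator of Xue et al. (2012) to (2.2), with an eigenvalue floor of at most $1/2$ and any nonrandom penalty level. Appendix D shows that it obeys the same lower bound, with probability $1/3-o(1)$ as $n\to\infty$ and the other parameters stay fixed.

### 2.4 Extensions

The same arguments cover the row $\ell_1$ class stated by Wang and Ma (2025). Write $\Psi(s)$ to display the dependence on $s$.

**Corollary 2.3.** *Let $2<q\le4$ and $R\ge1$. Replace Condition 2 by*
$$
\Sigma^*\in\mathcal C_\kappa,\qquad \max_i\sum_j|\sigma^*_{ij}|\le R .
$$
*Let $s_R$ be the largest $s\in[p,p^2]$ with $s\Psi(s)\le16p^2R^2$. Then both parts of Theorem 2.1 hold with $s=s_R$, after enlarging $C_1$.*

*Proof.* See Appendix E. ∎

For instance, take $q=4$, $\epsilon=0$, $R=1$, $\kappa=2$, $\delta=1/8$ and $\log p\ll n\le p$. Then $\Psi(s)\asymp\min\{sL/n,p\}$ for $s\ge p$, and so $\Psi(s_R)\asymp p\sqrt{\log p/n}$. This is of larger order than $p\log p/n$. Hence the parameter $s$ in the theorem of Wang and Ma (2025) has to be read as in their proof.

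## 3 Tuning and examples

### 3.1 Selection of tuning parameters

The choices of $\tau$ and $\lambda$ involve $s$. Lepski's (1991) method removes this dependence at the cost of a constant. Let
$$
\mathcal S=\{2^{-j}p^2:j=0,1,\dots\}\cap[2,p^2],
$$
and let $\hat\Sigma^{\rm c}_u$ be the capped estimator tuned for sparsity $u$. Let $\hat s$ be the smallest $u\in\mathcal S$ such that
$$
\|\hat\Sigma^{\rm c}_u-\hat\Sigma^{\rm c}_v\|_F\le2\sqrt{C_1\Psi(v)}\qquad\text{for all }v\in\mathcal S\text{ with }v\ge u .
$$

**Proposition 3.** *Under Conditions 1 and 2, $\|\hat\Sigma^{\rm c}_{\hat s}-\Sigma^*\|_F^2\le18C_1\Psi(s)$ with probability at least $1-\delta$.*

*Proof.* See Appendix F. ∎

This requires $O(\log p)$ convex programs. The values of $q$, $\kappa$, $\epsilon$ and the moment bound remain inputs.

### 3.2 Comparison of rates

**Example 1 (four moments).** If $q=4$ and $\epsilon=0$, then
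$$
\Psi\le\frac{s\log(ep^2/s)+(s+p)t}{n}.
$$
For $t=O(\log p)$ this is at most of order $(s+p)\log p/n$. At fixed confidence it has no logarithm on the term $p$, and it has $\log(ep^2/s)$ in place of $\log p$.

**Example 2 (infinite kurtosis).** Let $2<q<4$, $\epsilon=0$ and $s=dp\ge p$, and fix $q$, $\kappa$ and $\delta$. Then $\Psi/p\to0$ if and only if $dL/n\to0$, just as for $q\ge4$. Without a bound on the condition number, Theorem 2.1(b) with large $\kappa$ shows that $d=o((n/L)^{2-4/q})$ is necessary. For $q=3$ and $d\asymp(n/L)^{2/3}$, no estimator is then consistent. With bounded $\kappa$, RWS has squared error of order $(L/n)^{1/6}$ per variable.

**Example 3 (contamination).** Let $\kappa=2$ and $s\ge2p/\epsilon^2$, and let $n$ be large. By Theorem 2.2, every pairwise estimator has worst-case squared error at least $c$ per variable, however small $\epsilon$ is. RWS has the optimal order $\epsilon^{1-2/q}$.

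## 4 Concluding remark

A bound on the condition number changes the minimax Frobenius rate of sparse covariance estimation under heavy tails and contamination. The RWS program with a clipped pilot, capped when the error is large, attains the new rate. Our results do not cover $\kappa\downarrow1$, spectral norm loss, or an adversary who corrupts cells in every row after seeing the whole sample. The constants have not been optimized, and we have not studied the tuning rules numerically.

# Appendix

## A Proof of Proposition 1

Let $\Sigma^\circ$ be either estimator and put $\Delta=\Sigma^\circ-\Sigma^*$. The objective $F$ in (2.1) is 1-strongly convex, and the feasible set is convex and contains $\Sigma^*$. Hence $F(\Sigma^*)\ge F(\Sigma^\circ)+\frac12\|\Delta\|_F^2$. Expanding this and using Condition 3 gives
$$
\|\Delta\|_F^2\le a\|\Delta\|_F+\nu\|\Delta\|_2+\lambda\sum_{i\ne j}\big(|\Delta_{ij}|+|\sigma^*_{ij}|-|\sigma^*_{ij}+\Delta_{ij}|\big).
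$$
Each summand is at most $2\min\{|\Delta_{ij}|,|\sigma^*_{ij}|\}$, so the sum is at most $2\sqrt s\|\Delta\|_F+2e_s$.

Every $\Sigma\in\mathcal C_\kappa$ satisfies $0\preceq\Sigma\preceq\kappa(\operatorname{Tr}\Sigma/p)I$. Therefore $\|\Delta\|_2\le\kappa$ for the capped estimator. For the uncapped one, $\operatorname{Tr}\hat\Sigma\le p+\sqrt p\|\Delta\|_F$ gives $\|\Delta\|_2\le\kappa(1+\|\Delta\|_F/\sqrt p)$. Neither bound is needed when $\nu=0$.

The claims follow because $x^2\le ux+v$ with $u,v\ge0$ implies $x\le u+\sqrt v$. ∎

## B Proof of Proposition 2

### B.1 Preliminaries

We use two standard inequalities. Let $\bar\xi$ be the average of $m$ i.i.d. centered variables that are bounded by $H$ and have variance at most $v$. Integrating Bernstein's inequality (Boucheron et al., 2013, Chapter 2) gives
$$
\|\bar\xi\|_{L_\ell}\le C\big(\sqrt{v\ell/m}+H\ell/m\big),\qquad\ell\ge1. \tag{B.1}
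$$
Next, let $W=\sup_f m^{-1}\sum_kf(Y^{(k)})$ for i.i.d. $Y^{(k)}$. Here $f$ ranges over a countable class with $\mathrm Ef=0$, $|f|\le H$ and $\mathrm Ef^2\le\sigma^2$. Bousquet's (2002) form of Talagrand's inequality implies that, with probability at least $1-e^{-x}$,
$$
W\le2\mathrm EW+\sigma\sqrt{2x/m}+4Hx/(3m). \tag{B.2}
$$
By continuity this applies to the compact class of quadratic forms used below.

**Lemma B.1.** *We have $\Psi_1=\phi(\tau_1^{2-r})\le s\tau_1^{4-r}L/n$, with equality when $\tau_1>1$. Moreover, $\phi(\tau^{2-q})\le\Psi$ and $\Psi_3\le t\Psi_1$.*

*Proof.* Suppose that $\tau_1>1$. The two terms in $\Psi_1$ are the values of the nondecreasing function $h\mapsto sh^{4-r}L/n$ at $(n/L)^{1/r}$ and at $(\kappa pn/(sL))^{1/2}$. Thus $\Psi_1=s\tau_1^{4-r}L/n$. Also
$$
\phi(\tau_1^{2-r})=\frac{s\tau_1^{4-r}L}{n}\min\Big\{\frac n{L\tau_1^r},\frac{\kappa pn}{sL\tau_1^2}\Big\},
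$$
and this minimum equals 1.

Suppose that $\tau_1=1$, so that $sL/n\ge\min\{s,\kappa p\}=\phi(1)$. Both exponents in $\Psi_1$ lie in $(0,1]$. Hence $\phi(1)\ge\Psi_1\ge\min\{s,\kappa p,sL/n\}=\phi(1)$. This proves the first statement.

Note that $g(h)=h^q\phi(h^{2-q})$. Taking $h=(n/t)^{1/q}$ gives $\Psi_3\ge\phi((t/n)^{1-2/q})$, and so $\phi(\tau_0^{2-q})\le\max\{\Psi_2,\Psi_3\}$. Since $\phi(\tau_1^{2-q})\le\phi(\tau_1^{2-r})=\Psi_1$, we get $\phi(\tau^{2-q})\le\Psi$.

Finally, let $1\le h\le(n/t)^{1/q}$. If $h\ge\tau_1$, then $tg(h)/n\le\phi(h^{2-q})\le\Psi_1$. If $h<\tau_1$, then $tg(h)/n\le ts\tau_1^{4-r}/n\le t\Psi_1$. ∎

Let $Z^{(k)}=(X^{(2k)}-X^{(2k-1)})/2$, define $Z'^{(k)}$ in the same way, and let $(Z,Z')$ be a generic copy of this pair. Then
$$
\mathrm E|Z_j|^q\le1,\qquad \mathrm EZZ^\top=\Sigma^*/2,\qquad \Pr(Z'_j\ne Z_j)\le2\epsilon .
$$
Since $n\le3m$, we have $z_k=Z'^{(k)}$ for all but at most $3\epsilon m$ indices. Also $\|\Sigma^*\|_2\le\kappa\sigma^*_{11}\le\kappa$.

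**Lemma B.2.** *Let $1\le u\le\tau_0$, $Y=\psi_u(Z')$ and $V=Z-Y$. For all $i,j$,*
$$
\mathrm E|Y_j|^q\le3,\quad \mathrm EY_j^4\le3u^{4-r},\quad \mathrm EV_j^2\le27u^{2-q},\quad|\mathrm E(Y_iY_j-Z_iZ_j)|\le45u^{2-q}.
$$

*Proof.* We have $\epsilon\le u^{-q}$. Always $|Y_j|\le u$, and $|Y_j|\le|Z_j|$ when $Z'_j=Z_j$. So $\mathrm E|Y_j|^q\le1+2\epsilon u^q\le3$. The fourth moment bound follows from $|Y_j|\le u$ if $q\le4$, and from Jensen's inequality if $q>4$.

Next, $\|V_j\|_{L_q}\le1+3^{1/q}\le3$. The variable $V_j$ vanishes outside $\{|Z_j|>u\}\cup\{Z'_j\ne Z_j\}$, an event of probability at most $3u^{-q}$. Hölder's inequality gives $\mathrm EV_j^2\le27u^{2-q}$ and $\mathrm E|Z_iV_j|\le9u^{2-q}$. The last bound follows from
$$
Y_iY_j-Z_iZ_j=V_iV_j-Z_iV_j-V_iZ_j. \qquad ∎
$$

### B.2 The diagonal

Put $\beta=\epsilon^{1-2/q}+(t/n)^{1-2/r}$. The definition of $\tau_0$ and the bound $\tau_0\le(n/t)^{1/r}$ give
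$$
\max\{\epsilon,t/n\}\tau_0^2=\tau_0^{2-q}\le\beta,\qquad\sqrt{\tau_0^{4-r}t/n}\le\beta .
$$
Let $\bar\xi_j$ be the centered average of the variables $\psi_{\tau_0}(Z_j'^{(k)})^2$. Accounting for the replaced rows and using Lemma B.2,
$$
\tfrac12|\tilde\sigma_{jj}-\sigma^*_{jj}|\le3\epsilon\tau_0^2+45\tau_0^{2-q}+|\bar\xi_j|\le48\beta+|\bar\xi_j| .
$$
By (B.1), $\|\bar\xi_j\|_{L_{2t}}\le C\beta$. Minkowski's inequality then gives $\|\sum_j\bar\xi_j^2\|_{L_t}\le Cp\beta^2$. By Markov's inequality, with probability at least $1-\delta^2$,
$$
\sum_j(\tilde\sigma_{jj}-\sigma^*_{jj})^2\le Cp\beta^2\le C\Psi_4. \tag{B.3}
$$

### B.3 The off-diagonal part

Put $\rho=\sqrt\Psi$, $b=\tau^{2-q}$ and $U=\min\{\sqrt s\rho,\kappa p\}$. Let $\mathcal T$ be the set of symmetric matrices $A$ with zero diagonal and
$$
\|A\|_F\le\rho,\qquad|A|_1\le\sqrt s\rho,\qquad\|A\|_2\le\kappa .
$$
We prove that, with probability at least $1-\delta^2e^{-L}$,
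$$
\sup_{A\in\mathcal T}\langle A,\tilde\Sigma-\Sigma^*\rangle\le C\rho^2. \tag{B.4}
$$

By Lemma B.1, at least one of the inequalities $\sqrt sb\le\rho$ and $\kappa pb\le\rho^2$ holds. In either case $Ub\le\rho^2$. Since $\tau\le\tau_0$,
$$
\max\{\epsilon,t/n\}\,\tau^2U\le bU\le\rho^2. \tag{B.5}
$$
For $A\in\mathcal T$ and $y\in[-\tau,\tau]^p$ we have $|y^\top Ay|\le\tau^2U$. The replaced rows therefore change $\langle A,\tilde\Sigma\rangle/2$ by at most $6\epsilon\tau^2U\le6\rho^2$.

From now on let $Y=\psi_\tau(Z')$ and $V=Z-Y$, and put
$$
\Xi=\frac1m\sum_{k=1}^m Y^{(k)}Y^{(k)\top}-\mathrm EYY^\top,\qquad W=\sup_{A\in\mathcal T}\langle A,\Xi\rangle .
$$
It remains to bound $W$ and the bias $\mathrm E(Y^\top AY-Z^\top AZ)$.

*Step 1: the bias.* If $\sqrt sb\le\rho$, Lemma B.2 bounds the bias by $45b|A|_1\le45\rho^2$. Otherwise $\kappa pb\le\rho^2$. In all cases,
$$
\mathrm E|AZ|^2=\tfrac12\operatorname{Tr}(A\Sigma^*A)\le\kappa\rho^2,\qquad\mathrm E|V|^2\le27pb. \tag{B.6}
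$$
So, when $\kappa pb\le\rho^2$, the Cauchy–Schwarz inequality bounds the bias by
$$
|\mathrm EV^\top AV|+2|\mathrm EV^\top AZ|\le27\kappa pb+2\rho\sqrt{27\kappa pb}\le C\rho^2 .
$$

If $\tau_1=1$, then $\tau=b=1$ and $W\le2U\le2\rho^2$, which proves (B.4). Assume from now on that $\tau_1>1$, and put $\eta=\sqrt{\tau^{4-r}L/n}$. Lemma B.1 and $\tau^r\le n/L$ give
$$
\sqrt s\,\eta\le\rho,\qquad\tau^2L/n\le\eta. \tag{B.7}
$$

*Step 2: the mean of $W$.* Let $\ell=2L\ge2$ and $\ell'=\ell/(\ell-1)$. By (B.1), Lemma B.2 and (B.7), $\|\Xi_{ij}\|_{L_\ell}\le C\eta$. Hence $\mathrm E|\Xi|_\ell\le Cp^{2/\ell}\eta$. For $A\in\mathcal T$, interpolation gives
$$
|A|_{\ell'}\le|A|_1^{1-2/\ell}|A|_2^{2/\ell}\le\rho s^{1/2-1/\ell}.
$$
By Hölder's inequality and $(p^2/s)^{1/\ell}\le\sqrt e$,
$$
\mathrm EW\le C\rho\sqrt s\,\eta\,(p^2/s)^{1/\ell}\le C\rho^2 .
$$

*Step 3: the variance.* Let $\sigma^2=\sup_{A\in\mathcal T}\mathrm E(Y^\top AY)^2$. Minkowski's inequality and Lemma B.2 give
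$$
\sigma^2\le3s\rho^2\tau^{4-r}. \tag{B.8}
$$
We claim also that
$$
\sigma^2\le C\rho^2\max_{1\le h\le\tau}g(h). \tag{B.9}
$$
Let $h_*=(s/(\kappa p))^{1/(q-2)}$. Then $g(h)=\kappa ph^2$ for $h\le h_*$, and $g(h)=sh^{4-q}$ for $h\ge h_*$. There are three cases.

(i) Suppose that $h_*\ge\tau$. Then $\kappa pb=\phi(b)\le\rho^2$, and (B.6) gives
$$
\mathrm E(Y^\top AY)^2\le p\tau^2\,\mathrm E|AZ-AV|^2\le Cp\tau^2(\kappa\rho^2+\kappa^2pb)\le C\rho^2g(\tau).
$$

(ii) Suppose that $h_*<\tau$, and that $q\le4$ or $h_*\le1$. Then (B.9) follows from (B.8). Take $h=\tau$ if $q\le4$, and $h=1$ otherwise.

(iii) Suppose that $q>4$ and $1<h_*<\tau$. With $\bar Y=\psi_{h_*}(Y)$, write
$$
Y^\top AY=\bar Y^\top AZ-\bar Y^\top AV+(Y-\bar Y)^\top AY .
$$
By (B.6), the first term has second moment at most $\kappa ph_*^2\rho^2$. Lemma B.2 and Hölder's inequality give
$$
\mathrm E\bar Y_i^2V_j^2\le27h_*^2\tau^{2-q}\le27h_*^{4-q},\qquad
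\mathrm E(Y_i-\bar Y_i)^2Y_j^2\le h_*^{4-q}\,\mathrm E|Y_i|^{q-2}Y_j^2\le3h_*^{4-q}.
$$
By Minkowski's inequality, the other two terms have second moments at most $Cs\rho^2h_*^{4-q}$. Thus $\sigma^2\le C\rho^2g(h_*)$, which completes the proof of (B.9).

*Step 4: concentration.* Apply (B.2) with $H=2\tau^2U$ and $x=2t+L$. For the terms containing $t$, the bounds (B.9), $\tau\le(n/t)^{1/q}$ and (B.5) give
$$
\sigma\sqrt{t/n}\le C\rho\sqrt{\Psi_3}\le C\rho^2,\qquad\tau^2Ut/n\le\rho^2 .
$$
For the terms containing $L$, the bounds (B.7) and (B.8) give
$$
\sigma\sqrt{L/n}\le\sqrt{3s}\,\rho\eta\le\sqrt3\rho^2,\qquad\tau^2UL/n\le\sqrt s\,\rho\eta\le\rho^2 .
$$
Hence $W\le C\rho^2$ with probability at least $1-\delta^2e^{-L}$. This proves (B.4).

### B.4 Conclusion

The bounds (B.3) and (B.4) hold together with probability at least $1-2\delta^2\ge1-\delta$. Let $A\ne0$ be symmetric, with off-diagonal part $A_o$. Since $\|A_o\|_2\le2\|A\|_2$, we have $A_o/\omega\in\mathcal T$ for
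$$
\omega=\frac{\|A\|_F}{\rho}+\frac{\|A\|_{1,\mathrm{off}}}{\sqrt s\rho}+\frac{2\|A\|_2}{\kappa}.
$$
Therefore $\langle A,\tilde\Sigma-\Sigma^*\rangle\le C\rho^2\omega+C\rho\|A\|_F$. This is Condition 3 with the stated parameters. ∎

## C Proof of Theorem 2.1

Part (a) follows from Propositions 1 and 2, since $\operatorname{Tr}\Sigma^*\le p$ and $e_s=0$.

For part (b), it suffices to prove the bound for each summand of $\Psi$ separately. We use the usual reduction to testing (Tsybakov, 2009, Chapter 2): an estimator whose error is less than half the minimal distance between the candidate matrices identifies the true one.

### C.1 A family of distributions

As in lower bounds for heavy-tailed means (Devroye et al., 2016), we place the signal on a rare event. Let $h\ge1$ and $w=h^{2-q}$. Let $N$ and $k$ be positive integers with $Nk\le p$ and $wk\le\kappa$. Take three independent variables:

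- $\xi$, uniform on $\{\pm1\}^p$;
- $B$, Bernoulli with parameter $\alpha\le h^{-q}$;
- $S\in\{\pm1\}^N$, with mean zero and a covariance $G$ satisfying $\|G\|_2\le2$.

Let $S\otimes\mathbf 1_k$ repeat each coordinate of $S$ exactly $k$ times. Padding with zeros, define $X$ and compute its covariance:
$$
X=\frac\xi2+\frac{hB}4(S\otimes\mathbf 1_k,\,0),\qquad
\Sigma^*=\frac I4+\frac{\alpha h^2}{16}\operatorname{diag}(G\otimes J_k,\,0). \tag{C.1}
$$
Then $\mathrm EX=0$ and $\|X_j\|_{L_q}\le3/4$. The condition number of $\Sigma^*$ is at most $1+wk/2\le\kappa$. Only sparsity remains to be checked in each use of (C.1).

### C.2 The terms $\Psi_2$, $\Psi_3$ and $\Psi_4$

Given $h$, let $S$ be uniform, so that $G=I$, and take
$$
k=\max\{1,\lfloor\min\{s/p,\kappa/w\}\rfloor\},\qquad N=\lfloor p/k\rfloor .
$$
Then $k\le p$ and $wk\le\kappa$, and there are at most $p(k-1)\le s$ nonzero off-diagonal entries. Since $Nk\ge p/2$,
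$$
w^2\|I_N\otimes J_k\|_F^2=w^2Nk^2\ge\tfrac14\max\{pw^2,\phi(w)\}. \tag{C.2}
$$

*Contamination.* Let $\epsilon>0$, $h=\epsilon^{-1/q}$ and $\alpha=\epsilon$. The vector (C.1) can be viewed either as uncontaminated or as a Huber $\epsilon$-contamination of $\xi/2$. These two models give the same observations. By (C.2), their covariance matrices are at squared distance at least $c(p\epsilon^{2-4/q}+\Psi_2)$. Every test errs with probability at least $1/2$ under one of them.

*Confidence.* Fix $1\le h\le(n/t)^{1/q}$ and let $\theta=\sqrt{th^q/(4n)}\le1/2$. Compare $\alpha_0=h^{-q}/2$ with $\alpha_1=(1+\theta)\alpha_0$. By data processing and the $\chi^2$ bound, the Kullback–Leibler divergence between the two samples is at most
$$
\frac{n(\alpha_1-\alpha_0)^2}{\alpha_0(1-\alpha_0)}\le n\theta^2h^{-q}=\frac t4 .
$$
By the Bretagnolle–Huber inequality, every test errs with probability at least $e^{-t/4}/4$ under one of the models. This exceeds $\delta$, because $\delta\le1/8$. By (C.2), the squared distance between the covariance matrices is at least
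$$
c\,\theta^2\{pw^2+\phi(w)\}=\frac{ct}{4n}\{ph^{4-q}+g(h)\}.
$$
Maximizing the two summands separately over $h$ gives the lower bounds $cp(t/n)^{2-4/r}$ and $c\Psi_3$.

### C.3 The term $\Psi_1$

If $p<512$, then $sL\le p^2$ gives $\Psi_1\le p^2n^{-(2-4/r)}\le512\Psi_4$, and we are done. Assume that $p\ge512$.

*Parameters.* Take $h=\tau_1$ if $q\le4$, and $h=1$ if $q>4$. Let $\alpha=h^{-q}$, $w=h^{2-q}$ and $\vartheta=\sqrt{\Psi_1/(sw^2)}$. Then
$$
\vartheta^2\le\min\Big\{1,\ \frac{\kappa p}{sw},\ \frac L{n\alpha}\Big\}. \tag{C.3}
$$
For $q\le4$ this is Lemma B.1. For $q>4$ it follows from $\Psi_1=\min\{s,\kappa p,sL/n\}$. Define
$$
d_0=\max\Big\{1,\frac s{512p}\Big\},\quad k=\max\{1,\lfloor d_0\vartheta^2\rfloor\},\quad D=\Big\lfloor\frac {d_0}k\Big\rfloor,\quad\ell=\Big\lfloor\frac p{2d_0}\Big\rfloor,
$$
$$
\ell_0=\min\{\lfloor\ell/2\rfloor,\lfloor s/2\rfloor\},\qquad M=\ell_0D^2,\qquad N=2D\ell .
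$$
The definitions and (C.3) give
$$
k\le d_0,\quad \frac{d_0}2\le Dk\le d_0,\quad D\vartheta^2\le2,\quad wk\le\kappa,\quad Nk\le p,\quad \ell\ge\max\Big\{256,\frac p{4d_0}\Big\}.
$$
We also have
$$
p(k-1)+2Mk^2\le s,\qquad L\le3\log\ell,\qquad Mk^2\ge2^{-15}s. \tag{C.4}
$$
To check the first two inequalities, suppose first that $d_0=1$. Then $k=D=1$, $2\ell_0\le s$ and $ep^2/s\le8e\ell^2\le\ell^3$. If $d_0>1$, then $p(k-1)+2Mk^2\le pd_0+\ell d_0^2\le s$ and $ep^2/s=ep/(512d_0)\le\ell$.

For the third, either $\ell_0=\lfloor s/2\rfloor\ge s/4$, or $\ell_0\ge\ell/4$. In the latter case $Mk^2\ge pd_0/64\ge2^{-15}s$.

*A packing of graphs.* Write $[j]=\{1,\dots,j\}$. Consider arrays $f=(f_{uv})_{u,v\in[D]}$ of injections $f_{uv}:[\ell_0]\to[\ell]$. View them as words of length $M$ over the alphabet $[\ell]$. There are at least $(\ell/2)^M$ such arrays, and a Hamming ball of radius $M/2$ contains at most $2^M\ell^{M/2}$ words. A greedy choice gives a set $\mathcal N$ of arrays with pairwise distances above $M/2$ and
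$$
|\mathcal N|\ge(\sqrt\ell/4)^M\ge\ell^{M/4}\ge4 .
$$

Associate with $f$ a bipartite graph on two copies of $[D]\times[\ell]$. For all $u,v\in[D]$ and $i\in[\ell_0]$, join the left vertex $(u,i)$ to the right vertex $(v,f_{uv}(i))$. The graph has $N$ vertices, $M$ edges and maximum degree at most $D$.

Theorem 5.3 of Marcus et al. (2015) states that the edges of a graph can be signed so that every eigenvalue of the signed adjacency matrix is at most the spectral radius of the universal cover. For each component of our graph, this radius is at most $2\sqrt D$. A signed bipartite graph has a symmetric spectrum. We thus obtain signed adjacency matrices $K_f$ with $\|K_f\|_2\le2\sqrt D$. Comparing supports shows that $\|K_f-K_{f'}\|_F^2\ge M$ for distinct $f,f'\in\mathcal N$.

*The models.* Put $\theta=\vartheta/8$, so that $\theta\|K_f\|_2\le1/2$. In (C.1) take $S=\operatorname{sign}(\zeta)$, where $\zeta$ is centered Gaussian with covariance $I+\theta K_f$. The arcsine formula for Gaussian signs gives
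$$
G=I+\theta'K_f,\qquad\theta'=\tfrac2\pi\arcsin\theta\in[2\theta/\pi,\theta]. \tag{C.5}
$$
Thus $\|G\|_2\le2$, and the first inequality in (C.4) gives the required sparsity. Distinct covariance matrices are at squared distance at least
$$
(w\theta'/16)^2k^2M\ge cw^2\vartheta^2s=c\Psi_1 .
$$

*Fano's inequality.* For $|x|\le1/2$ we have $x-\log(1+x)\le x^2$. So the divergence of the law of $\zeta$ from the standard Gaussian law is at most $\theta^2\|K_f\|_F^2/2=\theta^2M$.

The vector $X$ is a function of $(\xi,B,B\zeta)$. Hence the divergence of the sample from the reference model with standard Gaussian $\zeta$ is at most
$$
n\alpha\theta^2M\le\frac{LM}{64}\le\frac3{16}\log|\mathcal N|,
$$
by (C.3) and (C.4). Fano's inequality shows that every test has average error probability at least
$$
1-\frac3{16}-\frac{\log2}{\log|\mathcal N|}>\frac14>\delta .
$$
This proves the lower bound $c\Psi_1$ and completes the proof. ∎

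## D Proof of Theorem 2.2 and Remark 2

Let $D\ge1$ be the largest power of two not exceeding $\min\{s/(2p),\epsilon^{-2}\}$. Let $H$ be the Sylvester–Hadamard matrix of order $D$. Let $K$ be the $p\times p$ block diagonal matrix with $\lfloor p/(2D)\rfloor$ blocks
$$
\begin{pmatrix}0&H\\H^\top&0\end{pmatrix}
$$
and zeros elsewhere. It has at most $s$ nonzero entries, and $\|K\|_2=\sqrt D\le1/\epsilon$. At least half of the entries of $H$ equal 1. So the set $\mathcal E=\{(i,j):K_{ij}=1\}$ has at least $pD/4$ elements.

In the first model, $X'=X$ is the sign vector of a centered Gaussian vector with covariance $I+\epsilon K/3$. As in (C.5), $\Sigma^*=I+\theta'K$ with $\theta'\in[\epsilon/5,\epsilon/3]$. Its condition number is at most 2.

In the second model, $X$ is uniform on $\{\pm1\}^p$, so $\Sigma^*=I$. Independently of $X$ and with probability $\theta'$, we set $X'=\pm\mathbf 1_p$ with a uniform sign. Otherwise $X'=X$. The adversary does nothing in either model.

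For $(i,j)\in\mathcal E$, the pair $(X'_i,X'_j)$ consists in both models of centered signs with correlation $\theta'$. This determines its law. Hence $\check\sigma_{ij}$ has the same law in both models. Let $Q$ be the fraction of pairs in $\mathcal E$ with $\check\sigma_{ij}\ge\theta'/2$. Then $\mathrm EQ$ is the same in both models.

A variable in $[0,1]$ with mean at least $1/2$ is at least $1/4$ with probability at least $1/3$. If $\mathrm EQ\ge1/2$, apply this to $Q$ in the second model. Otherwise apply it to $1-Q$ in the first. In the chosen model, with probability at least $1/3$, the squared error is at least
$$
|\mathcal E|\theta'^2/16\ge c\min\{s\epsilon^2,p\}.
$$
This proves Theorem 2.2.

For Remark 2, note that clipping has no effect on these data. As $n\to\infty$, the pilot converges in probability to $I+\theta'K$ in the first model and to $I+\theta'(J_p-I)$ in the second. Soft thresholding the off-diagonal entries of either limit, at any level, leaves all eigenvalues at least $2/3$. Soft thresholding is 1-Lipschitz in Frobenius norm. So, with probability tending to one, the eigenvalue floor is inactive. The estimator then equals the soft-thresholded pilot, which is pairwise. ∎

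## E Proof of Corollary 2.3

Each of $\Psi_1,\Psi_2,\Psi_3$ is at most $s$, and $\Psi_4\le2p$. Thus $\Psi(p)\le5p$, and $s_R$ exists by continuity. Put $s=s_R$.

If $s=p^2$, then $e_s=0$. Otherwise $s\Psi=16p^2R^2$, and so $\lambda e_s\le\lambda pR=C_0\Psi/4$. In both cases Propositions 1 and 2 give the upper bounds.

For the lower bound we check that the matrices of Appendix C lie in the row $\ell_1$ class. Since $q\le4$, the confidence argument in C.2 needs only $h=(n/t)^{1/q}$. So $\phi(w)\le\Psi$ in both arguments of C.2. The absolute off-diagonal row sums there are at most
$$
\frac{w(k-1)}{16}\le\frac{\min\{sw,\kappa p\}}{16p}\le\frac{\sqrt{s\phi(w)}}{16p}\le\frac R4 .
$$
In C.3 we have $d_0\le s/p$, because $s\ge p$. The absolute off-diagonal row sums there are at most
$$
\frac w{16}(k-1+\theta Dk)\le\frac{w\vartheta d_0}8\le\frac{\sqrt{s\Psi_1}}{8p}\le\frac R2 .
$$
All diagonal entries are at most $5/16\le R/2$. ∎

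## F Proof of Proposition 3

On $[2,p^2]$, the function $L$ decreases and $sL$ increases. It follows term by term that $\Psi(s)$ is nondecreasing and $\Psi(s)/s$ is nonincreasing.

The event (B.3) does not depend on $s$. The failure probabilities in (B.4), summed over the grid, are at most $\delta^2\sum_{j\ge0}2^{-j}/e\le\delta^2$. So the conclusion of Proposition 2 holds for all $u\in\mathcal S$ simultaneously, with probability at least $1-\delta$.

Let $s_*\le2s$ be the smallest grid point not below $s$. On this event, Proposition 1 gives
$$
\|\hat\Sigma^{\rm c}_v-\Sigma^*\|_F\le\sqrt{C_1\Psi(v)}\qquad\text{for all }v\in\mathcal S\text{ with }v\ge s_* .
$$
By monotonicity $s_*$ passes the selection test, so $\hat s\le s_*$. The triangle inequality now yields
$$
\|\hat\Sigma^{\rm c}_{\hat s}-\Sigma^*\|_F\le3\sqrt{C_1\Psi(s_*)}\le\sqrt{18C_1\Psi(s)}. \qquad ∎
$$

## References

Abdalla, P. and Zhivotovskiy, N. (2026). Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. *J. Eur. Math. Soc.* 28, 1809–1847.

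Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. *Ann. Statist.* 40, 1171–1197.

Alqallaf, F., Van Aelst, S., Yohai, V. J. and Zamar, R. H. (2009). Propagation of outliers in multivariate data. *Ann. Statist.* 37, 311–331.

Avella-Medina, M., Battey, H. S., Fan, J. and Li, Q. (2018). Robust estimation of high-dimensional covariance and precision matrices. *Biometrika* 105, 271–284.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* 36, 2577–2604.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* 334, 495–500.

Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* 40, 2389–2420.

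Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46, 1932–1960.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44, 2695–2725.

Ding, Y. and Zheng, X. (2024). Sub-Gaussian high-dimensional covariance matrix estimation under elliptical factor model with $2+\epsilon$th moment. arXiv:2406.18347.

Fan, J., Wang, W. and Zhu, Z. (2021). A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery. *Ann. Statist.* 49, 1239–1266.

Ke, Y., Minsker, S., Ren, Z., Sun, Q. and Zhou, W.-X. (2019). User-friendly covariance estimation for heavy-tailed distributions. *Statist. Sci.* 34, 454–471.

Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

Liu, H., Wang, L. and Zhao, T. (2014). Sparse covariance matrix estimation with eigenvalue constraints. *J. Comput. Graph. Statist.* 23, 439–459.

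Loh, P.-L. and Tan, X. L. (2018). High-dimensional robust precision matrix estimation: cellwise corruption under $\epsilon$-contamination. *Electron. J. Stat.* 12, 1429–1467.

Marcus, A. W., Spielman, D. A. and Srivastava, N. (2015). Interlacing families I: bipartite Ramanujan graphs of all degrees. *Ann. of Math.* 182, 307–325.

Mendelson, S. and Zhivotovskiy, N. (2020). Robust covariance estimation under $L_4$–$L_2$ norm equivalence. *Ann. Statist.* 48, 1648–1664.

Ozminkowski, S., Jiang, H. and Neykov, M. (2026). Statistical guarantees for covariance estimation with adversarial corruption under constraints. arXiv:2610.10840.

Rigollet, P. and Tsybakov, A. B. (2012). Estimation of covariance matrices under sparsity constraints. arXiv:1205.1210.

Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41, 3081–3111.

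Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Wang, S. and Ma, Z. (2025). Robust and well-conditioned sparse estimation for high-dimensional covariance matrices. arXiv:2512.23250.

Won, J.-H., Lim, J., Kim, S.-J. and Rajaratnam, B. (2013). Condition-number-regularized covariance estimation. *J. R. Stat. Soc. B* 75, 427–450.

Xue, L., Ma, S. and Zou, H. (2012). Positive-definite $\ell_1$-penalized estimation of large covariance matrices. *J. Amer. Statist. Assoc.* 107, 1480–1491.
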